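\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,cite,enumitem}

\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\Cx}{\mathcal C^x}
\newcommand{\Cy}{\mathcal C^y}
\newcommand{\T}{\mathcal T}
\newcommand{\F}{\mathcal F}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\bproof}{\noindent{\bf Proof }}
\newcommand{\eproof}{\hfill$\blacksquare$\medskip}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{Shortest cycles of Generative Adversarial Networks:\\ sharp period bounds for dual metric flows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The simplest Generative Adversarial Network (GAN) circles its equilibrium with period $2\pi$. We ask how short a cycle can be for the dual metric flows by which Turinici models GAN training. If the coupling between the players is bounded by $L$, every cycle has period at least $4/L$, in any pair of metric spaces and with no other regularity. If one player moves in an $n$-dimensional normed space, the best possible bound is $T_n/L$, where
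\[
T_n=8n\arctan\frac1{2n-1}.
\]
The proof rests on a sharp Wirtinger inequality for $n$-dimensional normed spaces, whose extremal norms we determine. The constant of a Banach space is $2\pi$ exactly when it is Hilbertian, and exceeds $4$ exactly when it is superreflexive. The shortest cycle of the ideal Wasserstein GAN on $N$ points has period between $T_{N-1}$ and $T_{\lfloor N/2\rfloor}$, and both values occur for even $N$. As a by-product, the cube minimizes the Ekeland--Hofer--Zehnder capacity of $K\oplus_2K^\circ$ among symmetric convex bodies $K$.
\end{abstract}

\section{Introduction}

Turinici~\cite{turinici} describes GAN training, for a vanishing learning rate, by a {\it dual metric flow}: each of two players follows the steepest descent of its own loss in its own metric space. Such flows can be periodic. The period is then the time after which training has undone all its work, and we investigate how it depends on the geometry of the two spaces.

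\subsection{Motivation: how fast can a GAN oscillate?}

The motivating example of~\cite{turinici} has a Dirac mass as target. With the target at the origin, it is the system $x'=-y$, $y'=x$ in a Euclidean space, and all its nonzero orbits have period $2\pi$. But the purpose of the metric formulation is to leave Euclidean geometry. In a Wasserstein GAN (W-GAN,~\cite{wgan}) the generator is measured with the distance $W_1$ and the discriminator with the Lipschitz norm.

This changes the period. We will see that a W-GAN on three points of a line has a cycle of period $16\arctan\frac13\approx5.148$ and none shorter. With four points the value is $24\arctan\frac15\approx4.737$. On a circle it is $4$, and no geometry does better. Our goal is to find the optimal bounds behind these numbers.

\subsection{Mathematical setting}

Let $\X,\Y$ be metric spaces and let $\Cx,\Cy:\X\times\Y\to\R$ be the two losses. Formally, a dual flow solves
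\[
x_t'=-\nabla_x\Cx(x_t,y_t),\qquad y_t'=-\nabla_y\Cy(x_t,y_t).
\]
We make a single assumption, which is (A$_7$) of~\cite{turinici} written with the signs of a mixed difference.
\begin{enumerate}[label={\bf(A)}]
\item\label{A} There is $L<\infty$ such that, for $C=\Cx$ and $C=\Cy$ and all $x,\bar x,y,\bar y$,
\[
|C(x,y)-C(\bar x,y)-C(x,\bar y)+C(\bar x,\bar y)|\le L\,d(x,\bar x)\,d(y,\bar y).
\]
\end{enumerate}
The game need not be zero-sum, and the losses need not be convex or continuous. Adding arbitrary regularizers $f(x)+g(y)$ to either loss does not change $L$.

The model case is the {\it bilinear game} of a normed space $X$, for which $\X=X$, $\Y=X^*$, $\Cx=-\Cy=\langle y,x\rangle$ and $L=1$. All normed spaces below are real and nonzero.

\section{Theoretical results}

\subsection{Motivation and literature review}

Cycles in adversarial training are well documented~\cite{mescheder,flokas,hsieh}. Descent-ascent flows in metric spaces have also been constructed through evolution variational inequalities~\cite{isobe}. We know of no bound on the periods of such flows.

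For a differential equation with an $L$-Lipschitz vector field, periods are at least $2\pi/L$ in Hilbert spaces~\cite{yorke,lasota} and $6/L$ in Banach spaces~\cite{bfm}. The use of Wirtinger inequalities for this purpose is classical, see~\cite{nrs}. These results do not apply here, since a dual flow has no vector field in general. Even for the bilinear game of $\ell_1^2$ the field is discontinuous and multivalued.

The closest results come from symplectic geometry. If $K$ is the unit ball of an $n$-dimensional space, the cycles of its bilinear game correspond to the closed characteristics of $K\oplus_2K^\circ$ (see Section~\ref{sec:capacity}). The estimates of Akopyan and Karasev~\cite{ak} and Berezovik and Karasev~\cite[Theorems 5.1 and 5.3]{bk} then place the shortest period in $[4+2/n,2\pi]$. Their lower bound comes from Sch\"affer's theorem on the girth of spheres~\cite{schaffer}. It holds for all symplectically self-polar bodies and is optimal in that larger class~\cite{berezovik}. We obtain the exact minimum for $K\oplus_2K^\circ$, which is larger for every $n$, and the equality cases at both ends. We also show that it governs all games satisfying~\ref{A}.

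We borrow the idea of cutting a loop in two from~\cite{ak}, and Lemma~\ref{lem:optimal} is a form of Clarke's dual action principle~\cite{clarke}. The dimension enters through the Hobby--Rice theorem~\cite{hobbyrice}, in the manner of the work of Micchelli and Pinkus on finite-rank approximation of kernels~\cite{mp}.

\subsection{Basic reminders}

We write $|x'_t|$ for the metric derivative of an absolutely continuous curve and $\|\cdot\|_2$ for $L^2$ norms in time. The slope of the first player is
\[
|\nabla_1\Cx|(x,y)=\limsup_{\bar x\to x}\frac{(\Cx(x,y)-\Cx(\bar x,y))^+}{d(x,\bar x)},
\]
and $|\nabla_2\Cy|$ is defined likewise. Along a curve $(x_t,y_t)$ put
\begin{align*}
\Upsilon^x(s,t)&=\liminf\sum_k\big[\Cx(x_{t_{k+1}},y_{t_k})-\Cx(x_{t_k},y_{t_k})\big],\\
\Upsilon^y(s,t)&=\liminf\sum_k\big[\Cy(x_{t_k},y_{t_{k+1}})-\Cy(x_{t_k},y_{t_k})\big],
\end{align*}
where $(t_k)$ ranges over divisions of $[s,t]$ whose mesh tends to zero.

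\begin{definition}[after \cite{turinici}]
A locally absolutely continuous curve $(x_t,y_t)_{t\ge0}$ is a dual flow if, for $s=0$ and almost every $s>0$, and for all $t\ge s$,
\begin{equation}\label{eq:edi}
\Upsilon^x(s,t)+\Upsilon^y(s,t)+\frac12\int_s^t\big(|x'|^2+|y'|^2+|\nabla_1\Cx|^2+|\nabla_2\Cy|^2\big)\le0 .
\end{equation}
A cycle of period $T$ is a nonconstant $T$-periodic dual flow.
\end{definition}

In a finite-dimensional normed space let
\[
J(x)=\{\xi\in X^*:\langle\xi,x\rangle=\|x\|^2=\|\xi\|^2\}
\]
be the subdifferential of $\frac12\|x\|^2$. We use the same letter in $X^*$. For the bilinear game the slopes are $\|y\|$ and $\|x\|$, while $\Upsilon^x=\int\langle y,x'\rangle$ and $\Upsilon^y=-\int\langle y',x\rangle$. By Young's inequality, \eqref{eq:edi} is therefore equivalent to
\begin{equation}\label{eq:ham}
-x_t'\in J(y_t),\qquad y_t'\in J(x_t)\qquad\text{for almost every }t.
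\end{equation}
For any norm, $e\neq0$ and $\xi\in J(e)$, the curve $(e\cos t,\xi\sin t)$ is a cycle of period $2\pi$.

\subsection{Definition of the period constant}

\begin{definition}
A half-loop in a normed space $X$ is an absolutely continuous curve $x:[0,P]\to X$ with $|x'|\in L^2$ and $x_P=-x_0$. The period constant of $X$ is
\[
\T(X)=\inf\Big\{2P\,\frac{\|x'\|_2}{\|x\|_2}:\ x\text{ is a nonzero half-loop on }[0,P]\Big\}.
\]
\end{definition}

By scaling, this does not depend on $P$. We extend half-loops to $\R$ by $x_{t+P}=-x_t$, so the origin of time can be moved freely. Fourier series give $\T=2\pi$ for Hilbert spaces. Since every $X$ contains a line, $\T(X)\le2\pi$. Piecewise affine interpolants converge uniformly and do not increase $\|x'\|_2$, so
\begin{equation}\label{eq:local}
\T(X)=\inf\{\T(E):E\text{ is a finite-dimensional subspace of }X\}.
\end{equation}

For real $\nu\ge1$ we use the constants
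\[
\delta=\arctan\frac1{2\nu-1},\quad p=\cos\Big(\frac\pi4-\delta\Big),\quad q=\cos\Big(\frac\pi4+\delta\Big),\quad T_\nu=8\nu\delta .
\]
Since $q/p=\tan(\pi/4-\delta)=1-1/\nu$, they satisfy
\begin{equation}\label{eq:pq}
p^2+q^2=1,\qquad p-q=p/\nu .
\end{equation}
The formula $\delta=\int_0^{1/(2\nu)}(1-2t+2t^2)^{-1}dt$ shows that $T_\nu$ decreases from $T_1=2\pi$ to $4$, that $T_\nu>4+2/\nu$, and that $T_\nu=4+\frac2\nu+\frac2{3\nu^2}+O(\nu^{-3})$.

\subsection{Periods of general dual flows}

\begin{theorem}\label{thm:period}
Under assumption~\ref{A}, every cycle of period $T$ satisfies $LT\ge4$. If one of $\X,\Y$ is a convex subset of a normed space $X$, the other being any metric space, then $LT\ge\T(X)$.
\end{theorem}

\bproof
Fix $\bar y\in\Y$. Replacing $y_{t_k}$ by $\bar y$ in the $k$-th term of the sum defining $\Upsilon^x$ changes it by at most $L\,d(y_{t_k},\bar y)\int_{t_k}^{t_{k+1}}|x'|$. The new sum telescopes, so
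\begin{equation}\label{eq:freeze}
\big|\Upsilon^x(s,t)-\Cx(x_t,\bar y)+\Cx(x_s,\bar y)\big|\le L\int_s^td(y_r,\bar y)\,|x_r'|\,dr .
\end{equation}
The symmetric estimate holds for $\Upsilon^y$. Both are thus finite, and the integrand in \eqref{eq:edi} is locally integrable.

Take $\bar y=y_s$. For almost every $s$ the right side of \eqref{eq:freeze} is $o(t-s)$, hence
\[
\liminf_{t\downarrow s}\frac{\Upsilon^x(s,t)}{t-s}\ge-|\nabla_1\Cx|(x_s,y_s)\,|x_s'|,
\]
and similarly for $\Upsilon^y$. Dividing \eqref{eq:edi} by $t-s$ at a Lebesgue point gives
\[
(|x'|-|\nabla_1\Cx|)^2+(|y'|-|\nabla_2\Cy|)^2\le0 .
\]
So speeds equal slopes almost everywhere, and \eqref{eq:edi} yields
\[
0<\mathcal E:=\int_0^T\big(|x'|^2+|y'|^2\big)\le-\Upsilon^x(0,T)-\Upsilon^y(0,T).
\]

Fix $\bar x\in\X$. As $y_T=y_0$, the symmetric form of \eqref{eq:freeze} bounds $|\Upsilon^y(0,T)|$ by $L\int_0^Td(x_t,\bar x)|y_t'|\,dt$. As the curve is closed, the sum defining $\Upsilon^x(0,T)$ equals
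\[
-\sum_k\big[\Cx(x_{t_{k+1}},y_{t_{k+1}})-\Cx(x_{t_{k+1}},y_{t_k})\big].
\]
Replacing $x_{t_{k+1}}$ by $\bar x$ gives the same bound for $|\Upsilon^x(0,T)|$. Therefore
\[
\mathcal E\le2L\,\|\rho\|_2\,\|y'\|_2
\]
whenever $\rho_t=d(x_t,\bar x)$, or $\rho$ is an average of such functions. If $\|\rho\|_2\le(T/c)\|x'\|_2$, then $\mathcal E\le(LT/c)\mathcal E$ and so $LT\ge c$.

In general take $\rho_t=\frac12\big(d(x_t,x_0)+d(x_t,x_{T/2})\big)$. On each half $I$ of $[0,T]$ we have $\rho\le\frac12\int_I|x'|$, hence $\int_I\rho^2\le\frac{T^2}{16}\int_I|x'|^2$. This gives $c=4$.

If $\X$ is convex in $X$, take $\bar x=\frac12(x_0+x_{T/2})$. Then $x-\bar x$ is a half-loop on each half of $[0,T]$, which gives $c=\T(X)$. The case of $\Y$ is symmetric.
\eproof

In finite dimension the bilinear game attains this bound.

\begin{lemma}\label{lem:optimal}
Let $X$ be finite-dimensional and $P=\T(X)/2$. Then $\T(X^*)=\T(X)$, and the infimum defining $\T(X)$ is attained. For every optimal half-loop $x$ on $[0,P]$ there is a half-loop $y$ in $X^*$ such that $(x,y)$ solves \eqref{eq:ham}. It extends to a cycle of period $\T(X)$. Moreover $\|x_t\|^2+\|y_t\|^2$ is constant and $\|x\|_2=\|y\|_2$.
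\end{lemma}

\bproof
For any duration $P$, the half-loops are the curves
\[
(Sf)_t=\frac12\int_0^P\sign(t-s)f_s\,ds,\qquad f\in L^2(0,P;X),
\]
and $(Sf)'=f$. So $\|S\|=2P/\T(X)$. The operator $S$ is compact on a reflexive space, hence attains its norm. Its adjoint is $-S$ on $L^2(0,P;X^*)$, which gives $\T(X^*)=\T(X)$.

Now let $P=\T(X)/2$, so that $\|S\|=1$, and let $\|x\|_2=\|x'\|_2>0$. Choose a measurable $\xi_t\in J(x_t)$ and put $y=S\xi$. Then
\[
\|x\|_2^2=\int_0^P\langle y',x\rangle=-\int_0^P\langle y,x'\rangle\le\|y\|_2\|x'\|_2\le\|\xi\|_2\|x'\|_2=\|x\|_2^2 .
\]
Equality throughout gives $\|y\|_2=\|x\|_2$ and $-x_t'\in J(y_t)$ almost everywhere. Finally, the subgradient inequality on both sides of a differentiability time gives
$\frac{d}{dt}\frac12\|x\|^2=\langle y',x'\rangle=-\frac{d}{dt}\frac12\|y\|^2$.
\eproof

\subsection{The sharp constant in dimension $n$}

The dimension is used only through the following lemma.

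\begin{lemma}\label{lem:zigzag}
Let $x$ be a half-loop of length $2u>0$ in an $n$-dimensional normed space, parametrized by arclength $\sigma\in[0,2u]$.
\begin{enumerate}
\item There is a continuous function $g$ on $[0,2u]$, made of at most $n+1$ affine pieces of slope $\pm1$, such that $\|x_\sigma\|\le u-|g(\sigma)|$ for all $\sigma$.
\item Let $A=\max\|x_\sigma\|$. Then $A\le u$, and for all $r>0$ the set $\{\sigma:\|x_\sigma\|\le u-r\}$ has measure at least $2(A-nr)$.
\end{enumerate}
\end{lemma}

\bproof
The Hobby--Rice theorem~\cite{hobbyrice} says that any $n$ integrable functions on an interval are orthogonal to some step function $h$ with values $\pm1$ and at most $n$ sign changes. Apply it to the coordinates of $x'$, so that $\int hx'=0$. Put $g(\sigma)=\frac12\int_0^{2u}\sign(\sigma-s)h(s)\,ds$, so that $g'=h$. For both signs,
\[
2\|x_\sigma\|=\Big\|\int_0^{2u}\big(\sign(\sigma-s)\pm h(s)\big)x_s'\,ds\Big\|
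\le\int_0^{2u}\big(1\pm\sign(\sigma-s)h(s)\big)ds .
\]
The right side is $2u\pm2g(\sigma)$, which proves the first point.

For the second, start the curve at a point of norm $A$ before constructing $g$. Then $|g|\le u-A$ at both endpoints. The set $\{|g|<r\}$ meets each end piece in measure at most $r+u-A$, and each other piece in measure at most $2r$. Its complement therefore has measure at least $2u-2(u-A)-2nr$.
\eproof

\begin{theorem}\label{thm:sharp}
Every $n$-dimensional normed space $X$ satisfies
\[
8n\arctan\frac1{2n-1}\ \le\ \T(X)\ \le\ 2\pi .
\]
Equality holds on the right if and only if $X$ is Euclidean. It holds on the left if and only if there are unit vectors $e_1,\dots,e_n$ with
\begin{equation}\label{eq:james}
\|e_1+\dots+e_k-e_{k+1}-\dots-e_n\|=n\qquad(1\le k\le n).
\end{equation}
In particular $\T(\ell_1^n)=\T(\ell_\infty^n)=T_n$.
\end{theorem}

\bproof
The case $n=1$ is clear. Let $n\ge2$, take $\delta,p,q$ for $\nu=n$, and put $\kappa=1/\sqrt2$.

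\smallskip\noindent{\it Step 1: both players spend time at small norm.}
Let $P=\T(X)/2$ and take $(x,y)$ from Lemma~\ref{lem:optimal}. Put $a_t=\|x_t\|$ and $b_t=\|y_t\|$. After scaling,
\begin{equation}\label{eq:ab}
a^2+b^2=1,\qquad\|x'\|=b,\qquad\|y'\|=a,\qquad\int_0^Pa^2=\int_0^Pb^2=\frac P2 .
\end{equation}
The two half-loops have lengths $2u=\int_0^Pb$ and $2v=\int_0^Pa$. Replacing $(X,x,y)$ by $(X^*,y,-x)$ if necessary, assume $v\le u$. Let
\[
M=\min(\max a,\max b),\qquad w=u-M/n .
\]
By \eqref{eq:ab} and Lemma~\ref{lem:zigzag}, $\kappa\le M\le v\le u$. For $0\le s<\kappa$, apply that lemma to $x$ with $r=u-s$ and to $y$ with $r=v-s$. This gives
\begin{equation}\label{eq:distribution}
\int_{\{a\le s\}}b\,dt\ge2n(s-w),\qquad\int_{\{b\le s\}}a\,dt\ge2n(s-w).
\end{equation}

\smallskip\noindent{\it Step 2: a bound on the length.}
Both $\min a$ and $\min b$ are at most $w$. If $w<\kappa$ this follows from \eqref{eq:distribution}, and otherwise from \eqref{eq:ab}. One of these minima equals $\sqrt{1-M^2}$. Hence
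\[
u\ge\max(M,\psi(M)),\qquad\psi(m)=\sqrt{1-m^2}+m/n .
\]
We have $\psi(p)=p$ by \eqref{eq:pq}, and $\psi'\le-(1-1/n)$ on $[\kappa,1)$. Put $\varepsilon=u-p$. If $M\ge p$ then $\varepsilon\ge0$. If $M<p$ then $\varepsilon\ge(1-1/n)(p-M)$. In both cases
\begin{equation}\label{eq:eps}
\varepsilon\ge0,\qquad p-M\le\frac{n\varepsilon}{n-1},\qquad
w=q+\varepsilon+\frac{p-M}n\le q+\frac{n\varepsilon}{n-1}.
\end{equation}

\smallskip\noindent{\it Step 3: from length to time.}
Expanding the square and using \eqref{eq:ab},
\begin{equation}\label{eq:P}
P=2\sqrt2\,u+\int_0^P(b-\kappa)^2dt .
\end{equation}
Define $F=G=0$ on $[\kappa,\infty)$ and, for $0\le s\le\kappa$,
\[
F(s)=\frac{(\sqrt{1-s^2}-\kappa)^2}{\sqrt{1-s^2}},\qquad G(s)=\frac{(\kappa-s)^2}{\sqrt{1-s^2}} .
\]
Then $(b-\kappa)^2=F(a)b+G(b)a$. The function $F$ is nonincreasing because $(\beta-\kappa)^2/\beta$ increases for $\beta\ge\kappa$. So is $G$, because on $[0,\kappa)$
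\[
(\log G)'=-\frac2{\kappa-s}+\frac s{1-s^2}\le-2\sqrt2+\sqrt2<0 .
\]
By Fubini's theorem and \eqref{eq:distribution},
\[
\int_0^PF(a)\,b\,dt=\int_0^\kappa(-F'(s))\int_{\{a\le s\}}b\,dt\,ds\ge2n\int_w^\infty F ,
\]
and likewise $\int_0^PG(b)a\,dt\ge2n\int_w^\infty G$. With \eqref{eq:eps} and \eqref{eq:P} we obtain
\begin{equation}\label{eq:almost}
P\ge2\sqrt2\,(p+\varepsilon)+2n\int_q^\kappa(F+G)-\frac{2n^2\varepsilon}{n-1}\,(F+G)(q).
\end{equation}
Substituting $s=\cos\theta$ in $F$ and $s=\sin\theta$ in $G$ gives
\[
\int_q^\kappa(F+G)=\int_{\pi/4-\delta}^{\pi/4+\delta}(\sin\theta-\kappa)^2d\theta=2\delta-\frac{\sqrt2\,p}n .
\]
Also
\[
(F+G)(q)=\frac{(p-\kappa)^2+(\kappa-q)^2}p\le\frac{(p-q)^2}p\le\frac1{n^2}.
\]
So \eqref{eq:almost} implies
\begin{equation}\label{eq:final}
P\ge4n\delta+(2\sqrt2-2)\,\varepsilon\ge4n\delta,
\end{equation}
which is the lower bound $\T(X)\ge T_n$.

\smallskip\noindent{\it Step 4: equality implies \eqref{eq:james}.}
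If $P=4n\delta$, then $\varepsilon=0$ by \eqref{eq:final}, and \eqref{eq:eps} gives $M=v=u=p$. Thus $a$ and $b$ both have maximum $p$ and minimum $q>0$. These conclusions are symmetric in the players, so we may undo the exchange made in Step~1.

Start $y$ at a time when $b=p$, and take its function $g$ from Lemma~\ref{lem:zigzag}. Then $g$ vanishes at $0$ and $2p$, and $|g|\le p-q=p/n$. Its end pieces have length at most $p/n$, and the others at most $2p/n$. There are at most $n+1$ pieces, of total length $2p$, so all these bounds are attained. Hence $|g|=p/n$ at the $n$ break points. At the corresponding times $0<t_1<\dots<t_n<P$ we have $b=q$, and so $a=p$.

Put $t_0=t_n-P$ and $d_j=x_{t_j}-x_{t_{j-1}}$. For each $k$ the vector
\[
d_1+\dots+d_k-d_{k+1}-\dots-d_n=2x_{t_k}
\]
has norm $2p$, which is the length of $x$ on $[t_0,t_n]$. So each $\|d_j\|$ equals the length of its arc, which is positive. Moreover a norming functional of $x_{t_k}$ takes the value $\|d_j\|$ at $d_j$ for $j\le k$, and $-\|d_j\|$ for $j>k$. The vectors $e_j=d_j/\|d_j\|$ therefore satisfy \eqref{eq:james}.

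\smallskip\noindent{\it Step 5: \eqref{eq:james} implies equality.}
Consider the polygonal line with vertices
\[
\frac pn\,(e_1+\dots+e_k-e_{k+1}-\dots-e_n),\qquad0\le k\le n .
\]
Its endpoints are opposite, its vertices have norm $p$, and its sides have length $2p/n=2(p-q)$. Run through each side in time $4\delta$ at speed $\sin\theta_t$, where $\theta_t$ goes from $\pi/4-\delta$ to $\pi/4+\delta$ and back with $|\theta'|=1$. The distance from $x_t$ to the nearer end of its side is $p-\cos\theta_t$, so $\|x_t\|\ge\cos\theta_t$. Since $\int\cos^2\theta=\int\sin^2\theta$, this half-loop of duration $4n\delta$ has $\|x\|_2\ge\|x'\|_2$. Hence $\T(X)\le T_n$. This applies to the standard basis of $\ell_1^n$, and $\ell_\infty^n$ follows by duality.

\smallskip\noindent{\it Step 6: equality on the right.}
Suppose $\T(X)=2\pi$ and let $e,f\in X$ be not both zero. The half-loop $x_t=e\cos t+f\sin t$ on $[0,\pi]$ has $x_t'=x_{t+\pi/2}$. So $\|x'\|_2=\|x\|_2$, and $x$ is optimal. By Lemma~\ref{lem:optimal}, $\|x_t\|^2+\|x_t'\|^2$ is constant. Comparing $t=0$ and $t=\pi/4$ gives the parallelogram identity for $e$ and $f$.
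\eproof

\begin{remark}
Since cycles of least period $2\pi$ always exist, all cycles of the bilinear game have the same least period only for Euclidean norms. At the other extreme, $\ell_\infty^n$ is the geometry of sign gradient descent, which thus allows the shortest cycles possible with $n$ parameters.
\end{remark}

\subsection{Infinite dimension}

We use the following theorem of James, Sch\"affer and Sundaresan (\cite{ss,js}, see also~\cite[Chapter 11]{pisier}). A Banach space fails to be superreflexive if and only if, for all $m\ge2$ and $\eta>0$, its unit ball contains $e_1,\dots,e_m$ with
\begin{equation}\label{eq:approxjames}
\|e_1+\dots+e_k-e_{k+1}-\dots-e_m\|\ge m-\eta\qquad(1\le k\le m).
\end{equation}

\begin{theorem}\label{thm:banach}
Every Banach space satisfies $4\le\T(X)\le2\pi$. Moreover $\T(X)=2\pi$ if and only if $X$ is a Hilbert space, and $\T(X)>4$ if and only if $X$ is superreflexive.
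\end{theorem}

\bproof
All but the last claim follow from \eqref{eq:local} and Theorem~\ref{thm:sharp}. Suppose \eqref{eq:approxjames} holds with $\eta=1$ and $m\ge3$. Join the points $\frac12(\sum_{j\le k}e_j-\sum_{j>k}e_j)$, $0\le k\le m$, using unit time for each side. This half-loop has speed at most $1$ and norm at least $(m-2)/2$, so $\T(X)\le4m/(m-2)$. Hence $\T(X)=4$ if $X$ is not superreflexive.

Conversely let $\T(X)=4$. By \eqref{eq:local} there are finite-dimensional subspaces carrying solutions of \eqref{eq:ab} with $P\to2$. In the notation of Step~1, the Cauchy--Schwarz inequality gives $u,v\le P/\sqrt8$. Since $\max b\le v$,
\[
\frac{\min a}u\ge\frac{\sqrt{1-P^2/8}}{P/\sqrt8}\longrightarrow1 .
\]
Fix $m$, cut $x$ into $m$ arcs of length $2u/m$, and let $e_j$ be $m/(2u)$ times the $j$-th chord. Then $\|e_j\|\le1$, and each sum in \eqref{eq:approxjames} is $m/u$ times a point of the curve. So \eqref{eq:approxjames} holds with $\eta\to0$.
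\eproof

\section{Applications}

\subsection{The shortest cycle of a W-GAN}

In the ideal W-GAN of~\cite{turinici} on a data space $\Omega$, the generator is a law $\mu\in(\mathcal P_1(\Omega),W_1)$. The discriminator is a Lipschitz function $\ell$, taken modulo constants, with norm $\Lip(\ell)$. For a target $\mu_r$, the loss of the generator is $\int\ell\,d(\mu-\mu_r)$ and that of the discriminator is its opposite. Kantorovich--Rubinstein duality gives~\ref{A} with $L=1$.

\begin{theorem}\label{thm:wgan}
Let $\Omega$ be a metric space with $N\ge2$ points, all charged by $\mu_r$. The ideal W-GAN has a shortest cycle. Its period $T_\Omega$ does not depend on $\mu_r$, and
\[
T_{N-1}\le T_\Omega\le T_{\lfloor N/2\rfloor}.
\]
The lower bound is attained when $\Omega$ is the vertex set of a weighted tree, for instance a subset of $\R$. For even $N$ the upper bound is attained when all nonzero distances are equal.
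\end{theorem}

\bproof
Let $\F(\Omega)$ be the space of signed measures of total mass zero, with the transport norm. It has dimension $N-1$, and its dual is the space of discriminators. In the variable $x=\mu-\mu_r$, the W-GAN is the bilinear game of $\F(\Omega)$ with $x$ restricted to a convex neighborhood of $0$. By Theorem~\ref{thm:period}, all periods are at least $\T(\F(\Omega))$. A small multiple of the cycle of Lemma~\ref{lem:optimal} stays in the interior of this neighborhood, where the restriction does not affect the slopes. So $T_\Omega=\T(\F(\Omega))$, and Theorem~\ref{thm:sharp} gives the lower bound.

Khan, Mim and Ostrovskii proved that $\F(\Omega)$ contains an isometric copy of $\ell_1^{\lfloor N/2\rfloor}$~\cite[Theorem 1.5 and Remark 1.6]{kmo}. This gives the upper bound.

On a tree, the transport norm is the sum over edges of the length times the absolute value of the mass on one side. So $\F(\Omega)$ is isometric to $\ell_1^{N-1}$. If all distances are equal, $\F(\Omega)$ is isometric to the hyperplane $\sum_ix^i=0$ of $\ell_1^N$, and Lemma~\ref{lem:equilateral} in the appendix gives $T_\Omega\ge T_{N/2}$.
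\eproof

Thus $T_\Omega-4$ lies between $2/N$ and $4/N+O(N^{-2})$ for every ground metric. Asymptotically, the shortest period determines the number of modes up to a factor of two.

The universal constant $4$ is attained by a W-GAN as well. Let $\Omega=\R/4\mathbb Z$ with its geodesic distance, and let $\mu_r$ be uniform. The function $d(\cdot,0)-1$ has mean zero, so it has a primitive $\Lambda$ on $\Omega$. Let $\mu_t$ be the Dirac mass at $t$, and $\ell_t=\Lambda(\cdot-t)$. Then
\[
W_1(\mu_s,\mu_t)=\Lip(\ell_s-\ell_t)=d(s,t),
\]
so both speeds are $1$. The slopes are at most $\Lip(\ell_t)=1$ and $W_1(\mu_t,\mu_r)=1$. The generator's loss at $(\mu_s,\ell_t)$ is $\Lambda(s-t)$ plus a constant, and $\Lambda'(0)=-1$. Hence $\Upsilon^x(s,t)=\Upsilon^y(s,t)=-(t-s)$. So \eqref{eq:edi} holds, and this is a cycle of period $4$.

\subsection{A sharp capacity inequality}\label{sec:capacity}

Let $K\subset\R^n$ be a symmetric convex body, $X$ the space with unit ball $K$, and
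\[
K\oplus_2K^\circ=\{(x,y)\in X\times X^*:\|x\|^2+\|y\|^2\le1\}.
\]
The Ekeland--Hofer--Zehnder capacity of a convex body is the least action of a generalized closed characteristic on its boundary, see~\cite{ao}. Here these characteristics are, up to parametrization, the periodic solutions of \eqref{eq:ham} with $\|x\|^2+\|y\|^2=1$. A solution of period $T$ has action $\frac12\int_0^T(\langle y',x\rangle-\langle y,x'\rangle)=T/2$. By Theorem~\ref{thm:period} and Lemma~\ref{lem:optimal} the capacity is $\T(X)/2$, so Theorem~\ref{thm:sharp} reads
\[
4n\arctan\frac1{2n-1}\le c_{EHZ}(K\oplus_2K^\circ)\le\pi .
\]
The cube attains the minimum, and only ellipsoids attain the maximum. In particular the lower bound $2+1/n$ of~\cite{ak,bk} is never attained by these bodies.

\section{Discussion and conclusion}

The period of a dual metric flow is bounded below in terms of the coupling constant and the geometry of either player. Regularizers acting on one player at a time cannot lower this bound. A single Hilbertian player enforces the constant $2\pi$ of the Dirac example, a player with $n$ parameters in an arbitrary norm enforces $T_n$, and arbitrary metric spaces allow $4$. Each of these constants is attained by an ideal W-GAN.

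The results concern exact cycles in continuous time. They do not say whether the shortest cycles are stable, or whether they survive a positive learning rate. We have also not determined the largest value of $T_\Omega$ for odd $N$, which lies between $T_{N/2}$ and $T_{(N-1)/2}$.

\appendix
\section{Appendix}
\subsection{Equidistant data}

\begin{lemma}\label{lem:equilateral}
For $N\ge2$, the hyperplane $X=\{x\in\ell_1^N:\sum_ix^i=0\}$ satisfies $\T(X)\ge T_{N/2}$.
\end{lemma}

\bproof
Take $\delta,p,q$ for $\nu=N/2$. Let $P=\T(X)/2$ and let $x$ be an optimal half-loop on $[0,P]$, scaled to have length $2p$. Put $a=\|x\|\le p$, $b=\|x'\|$ and $\Phi(s)=\sqrt{1-s^2}$. Since $2b\,\Phi(a)\le1+b^2-a^2$ and $\int a^2=\int b^2$,
\begin{equation}\label{eq:maupertuis}
P\ge2\int_0^Pb\,\Phi(a)\,dt .
\end{equation}

Let $b_i=|(x^i)'|$, $2u_i=\int_0^Pb_i$ and $\lambda_i=u_i-|x^i|\in[0,u_i]$. Then $\sum u_i=p$ and $a=p-\sum\lambda_i$. The velocities of the coordinates sum to zero, so $b_i\le b/2$ and $u_i\le p/2$. Where $b>0$ it follows that $a\le\sum_i(b_i/b)(p-2\lambda_i)$. As $\Phi$ is concave and decreasing on $[0,1]$,
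\[
b\,\Phi(a)\ge\sum_ib_i\,\Phi(p-2\lambda_i).
\]

The scalar half-loop $x^i$ vanishes somewhere. Measure its arclength $\sigma\in[0,2u_i]$ from that point. Then $|x^i|\le\min(\sigma,2u_i-\sigma)$, that is, $\lambda_i\ge|\sigma-u_i|$. Hence
\[
\int_0^Pb_i\,\Phi(p-2\lambda_i)\,dt\ge\int_0^{2u_i}\Phi(p-2|\sigma-u_i|)\,d\sigma=\int_0^{2u_i}\Phi(p-s)\,ds .
\]
The last expression is convex in $u_i\in[0,p/2]$, and the mean of the $2u_i$ is $2p/N=p-q$. Summing over $i$ and using \eqref{eq:maupertuis},
\[
P\ge2N\int_q^p\Phi=2N\int_{\pi/4-\delta}^{\pi/4+\delta}\sin^2\theta\,d\theta=2N\delta=\tfrac12T_{N/2}.
\]
\eproof

\end{document}
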